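# Unbiased Global Convergence and Optimal Rates for Single Observation Gradient Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauand and Meyn showed that a state-dependent exploration gain makes single observation SPSA (1SPSA) globally convergent, though to a biased limit. This paper removes the bias and identifies the optimal rate of convergence for noise-free observations. The recursion is unchanged: the gain is held fixed along a cycle of mirrored probes, and reduced between cycles. Under the same assumptions on the objective, the squared error at the end of each cycle is $O(n^{-2})$ from every initial condition. For objectives with smoothness of order $p$, a fixed linear combination of $p-1$ estimates has squared error $O(n^{-(p-1)})$. A matching lower bound is proved for balanced cyclic designs in every dimension, and for arbitrary exploration sequences in dimension one.

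## 1 Introduction

The problem considered here is to locate a minimizer $\theta^{\rm opt}$ of $\Gamma:\mathbb R^d\to\mathbb R$ when each iteration allows one evaluation of $\Gamma$ and none of its gradient. Spall's algorithm for this purpose [11] is

$$
\text{1SPSA:}\qquad \theta_{n+1}=\theta_n-\frac{\alpha_{n+1}}{\varepsilon_n}\,\xi_{n+1}\,\Gamma(\theta_n+\varepsilon_n\xi_{n+1}). \tag{1}
$$

The user selects the step-sizes $\alpha_{n+1}$, the exploration gains $\varepsilon_n$ and the probes $\xi_{n+1}$. Each observation is used once and then discarded. As in [7, 8], observations are exact.

The recursion can diverge when $\Gamma$ grows quadratically. Lauand and Meyn [7] restore stability by taking $\varepsilon_n=\epsilon_\bullet s(\theta_n)$, where $\epsilon_\bullet>0$ is small and, for example,

$$
s(\theta)=\sqrt{1+\|\theta-\theta^{\rm ctr}\|^2/\sigma_p^2},\qquad \theta^{\rm ctr}\in\mathbb R^d,\quad \sigma_p>0. \tag{2}
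$$

Their main result is global convergence to a point within $O(\epsilon_\bullet^2)$ of $\theta^{\rm opt}$. They also show that *zig-zag* probes, the increments of an i.i.d. sequence, reduce the asymptotic variance to $O(\epsilon_\bullet^2)$. They predict that a vanishing gain removes the bias, at a mean-square rate slower than $1/n$. Their sequel [8] adds a filter on the observations, and obtains mean-square error of order $(\log N)^2/N^2$ for a prescribed budget of $N$ observations.

We obtain faster rates with no filter and no prescribed budget.

*The cost of refreshing the gain.* An informal calculation motivates the design. Let $d=1$, $h=\Gamma/s$ and $b=\alpha/\epsilon_\bullet$, and apply the probes $+1,-1$. The largest terms in the two updates sum to

$$
-b\,h(\theta_n)+b\,h(\theta_{n+1})\approx-b^2h(\theta_n)h'(\theta_n).
$$

This drift is the source of the asymptotic bias identified in [8, Thm. 2]. It persists at the minimizer, where $h'=-\Gamma s'/s^2$. If $s$ is held fixed over the two steps, the drift becomes $-b^2\Gamma\Gamma'/s^2$, which vanishes at $\theta^{\rm opt}$. Repeating the pair with opposite signs cancels the next term in the error. The gain can then be as small as the square root of the step-size.

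**Approach to analysis:** We study the map that takes the estimate across a full cycle of probes. This map is a gradient step with a small error, uniformly over $\mathbb R^d$. It is also a smooth function of the gain, so the estimates have an asymptotic expansion whose leading terms can be cancelled.

The lower bound rests on a sensitivity estimate. Changing the objective by $\Delta$ in the supremum norm moves the first $N$ estimates by only $O(\sqrt N\Delta)$, however the gains are chosen.

**Contributions:** The design uses the probes $w,-w,-w,w$ for each vector $w$ of an orthonormal basis. The step-size and gain are held fixed over these $4d$ iterations.

- *Global convergence without bias* (Prop. 2.1). If the gradient is Lipschitz and coercive, then $\nabla\Gamma(\theta_n)\to0$ from every initial condition. No second derivative is needed, and there may be many stationary points.

- *Acceleration* (Prop. 2.2). Under the assumptions placed on $\Gamma$ in [7], the estimates at the ends of cycles have squared error $O(n^{-2})$. For smoothness of order $p$, an extrapolated estimate satisfies
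$$
\|\hat\theta_n-\theta^{\rm opt}\|^2=O(n^{-(p-1)}). \tag{3}
$$
These bounds are deterministic. The scaled variance bound $O(\epsilon_\bullet^2)$ of [7] is replaced by a zero limit, for the average of the true gradient.

- *Optimality* (Prop. 2.3). For every integer $p\ge2$, the rate (3) is optimal among balanced cyclic designs. When $d=1$ the lower bound holds for arbitrary probe sequences.

- *The original design with a vanishing gain* (Prop. 2.4). Zig-zag exploration is unbiased, as predicted in [7], and can attain mean-square error $O(1/n)$. Already for $d=1$, no persistent exploration sequence gives faster convergence of $\theta_n$ if the gain (2) is refreshed at every iteration.

**Commentary:** The rate (3) uses step-sizes of order $1/n$ and, as usual for this choice, a sufficiently large constant. With no knowledge of the constants of $\Gamma$, Prop. 2.2 still gives squared error $O(n^{-\beta})$ for any chosen $\beta<2$ when $p\geq3$. If the smoothness assumption holds for all $p$, one untuned run yields every polynomial rate by extrapolation.

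The lower bounds concern the recursion (1). They do not apply to methods that store and subtract observations, which can converge geometrically. We do not track the dependence of constants on $d$.

**Literature Review:** The state-dependent gain originates in [6], and the closest results are those of [7, 8]. The paper [8] also considers antithetic pairs of probes, and gains that are constant near $\theta^{\rm opt}$. The constant $\epsilon_\bullet$ is fixed during a run in these works. The nearly quartic rates of [5] likewise measure the distance to a biased limit.

Deterministic zero-sum cycles for 1SPSA appear in [2, 12]. Feiling, Belabbas and Ebenbauer [4] study related single-point recursions with periodic exploration, square-root scaling and step-sizes held over a period. They obtain semi-global convergence, and their expansion contains the analog of the term $\Gamma\Gamma'$ above. The signs $+,-,-,+$ are the start of the Prouhet–Thue–Morse sequence.

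Richardson extrapolation is classical. See [1] for its use along the iterations of an optimization algorithm, and [9] for extremum seeking. Single observation methods with memory include residual feedback [14] and the exponentially convergent filtered schemes of [13]. With noisy observations the optimal mean-square exponent is $(p-1)/p$ [10], compared with $p-1$ in (3). Our lower bound uses the familiar device from that literature of comparing two nearby objectives.

## 2 Main Results

### 2.1 Preliminaries

**Assumptions:** The initial condition $\theta_0\in\mathbb R^d$ is deterministic and arbitrary.

**(A1)** For constants $a_\bullet,c_\bullet>0$, an integer $k_0\ge1$, and $0<2\gamma\le\rho\le1$,
$$
a_k=a_\bullet(k+k_0)^{-\rho},\qquad c_k=c_\bullet(k+k_0)^{-\gamma},\qquad k\ge0 .
$$
If $\rho=2\gamma$ we require $a_\bullet\inf\Gamma\ge-c_\bullet^2$, which is automatic when $\Gamma\geq0$. The function $s:\mathbb R^d\to[1,\infty)$ is Lipschitz, and $\liminf_{\|\theta\|\to\infty}s(\theta)/\|\theta\|>0$.

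**(A2$_p$)** For an integer $p\ge2$, the derivatives of $\Gamma$ of orders $1,\dots,p-1$ exist and are globally Lipschitz. The objective is bounded below, and for some $\delta>0$ we have $\|\nabla\Gamma(\theta)\|\ge\delta\|\theta\|$ whenever $\|\theta\|\ge1/\delta$.

**(A3)** One of two designs is used.

**(A3i) Mirrored, with held gain.** Fix an orthonormal basis $w_1,\dots,w_d$ and write $\vartheta_k=\theta_{4dk}$. During cycle $k$, meaning $4dk\le n<4d(k+1)$,
$$
\alpha_{n+1}=a_k,\qquad \varepsilon_n=c_k\,s(\vartheta_k),
$$
and the probes are $w_1,-w_1,-w_1,w_1,\ \dots,\ w_d,-w_d,-w_d,w_d$, in this order.

**(A3ii) Zig-zag, with refreshed gain.** Here $\alpha_{n+1}=a_n$, $\varepsilon_n=c_ns(\theta_n)$ and $\xi_{n+1}=W_{n+1}-W_n$. The sequence $\{W_n\}$ is i.i.d. and bounded, with mean zero and covariance $\Sigma_W>0$.

**(A4)** There is $\mu>0$ such that $\|\nabla\Gamma(\theta)\|\ge\mu\|\theta-\theta^{\rm opt}\|$ for all $\theta$.

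The convergence theorem of [7] concerns objectives satisfying (A2$_3$) with a unique stationary point, at which the Hessian is positive definite. These conditions imply (A4), since $\|\nabla\Gamma(\theta)\|/\|\theta-\theta^{\rm opt}\|$ is then bounded away from zero near $\theta^{\rm opt}$, near infinity, and on the compact set between. Convexity is not assumed.

**Notation:** Let $L$ be the Lipschitz constant of $\nabla\Gamma$, and set $V=\Gamma-\inf\Gamma$. When $p\ge3$, let $H=\nabla^2\Gamma(\theta^{\rm opt})$.

Under (A3i), with $J=\lfloor n/(4d(p-1))\rfloor\ge k_0$, the *extrapolated estimate* is

$$
\hat\theta_n=\sum_{i=1}^{p-1}\omega_i\,\vartheta_{iJ-k_0},\qquad 
\omega_i=\prod_{\substack{1\le j\le p-1\\ j\ne i}}\frac{i^\gamma}{i^\gamma-j^\gamma}. \tag{4}
$$

It uses at most $n$ observations, and its weights depend only on $p$ and $\gamma$.

### 2.2 Design Guidelines for 1SPSA

All proofs are completed in Appendix A.5.

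**Convergence through a held gain.**

**Proposition 2.1.** *Assume (A1), (A2$_2$) and (A3i), with $\rho+2\gamma>1$. For every initial condition:*

*(i) The sequence $\Gamma(\theta_n)$ converges, $\nabla\Gamma(\theta_n)\to0$, and $\limsup_n\|\theta_n\|\le1/\delta$.*

*(ii) If the stationary points of $\Gamma$ are isolated, then $\theta_n$ converges to one of them. In particular, $\theta_n\to\theta^{\rm opt}$ if there is only one.*

**Acceleration through mirroring and extrapolation.**

**Proposition 2.2.** *Assume (A1), (A2$_p$), (A3i) and (A4). If $\rho=1$, assume also $a_\bullet\ge pL/\mu^2$. For every initial condition:*

*(i) If $p\ge3$, then*
$$
\|\vartheta_k-\theta^{\rm opt}\|=O(k^{-2\gamma}),\qquad \|\theta_n-\theta^{\rm opt}\|=O(n^{-2\gamma}+n^{\gamma-\rho}).
$$

*(ii) If $p\ge3$ and $\gamma>1/4$, then*
$$
\lim_{N\to\infty}N\,\Big\|\frac1N\sum_{n=0}^{N-1}\nabla\Gamma(\theta_n)\Big\|^2=0 .
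$$

*(iii) If $1/\gamma$ and $\rho/\gamma$ are integers and $s\in C^{p-1}$, then*
$$
\|\hat\theta_n-\theta^{\rm opt}\|=O(n^{-(p-1)\gamma}).
$$

*For a fixed design and initial condition, the constants depend on $\Gamma$ only through $\delta$, $\mu$, a bound on $|\Gamma(0)|$, and the Lipschitz constants in (A2$_p$).*

The choice $(\rho,\gamma)=(1,\frac12)$ gives squared error $O(k^{-2})$ for $\vartheta_k$ in (i), and gives (3) in (iii). When $2\gamma<\rho<1$ there is no restriction on $a_\bullet$ or $c_\bullet$. The choice $(\frac34,\frac14)$ is of this kind, and is permitted in (iii) for every $p$.

**Limits to acceleration.** Now fix any $C^2$ function $s\ge1$, such as (2) or $s\equiv1$. A *design* consists of a cycle length $B\ge1$ and sequences $\alpha_{n+1}\ge0$, $\bar c_n>0$, $\xi_{n+1}\in\mathbb R^d$. The sequences may be random, with any joint law, but do not depend on the objective. Set

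$$
\varepsilon_n=\bar c_n\,s(\theta_{B\lfloor n/B\rfloor}),\qquad b_n=\alpha_{n+1}\xi_{n+1}/\bar c_n,\qquad u_n=\bar c_n\xi_{n+1}.
$$

A run is *consistent* if $\theta_n\to\theta^{\rm opt}$ and $u_n\to0$. Two classes of designs are considered.

**(D1) Balanced cycles, in any dimension.** There is a constant $\delta_0>0$ such that, summing over any cycle $Bk\le n<B(k+1)$,
$$
\sum b_n=0,\qquad G_k:=\sum b_n(b_n+u_n)^\intercal\ \ge\ \delta_0\operatorname{trace}(G_k)\,I .
$$

**(D2) Arbitrary sequences,** with $d=1$ and $B=1$.

The design (A3i) belongs to (D1), since its $G_k$ is a multiple of the identity.

Fix $K\ge1$. In case (D2), take $K$ large enough that $K/s(0)+(1/s)''(0)>0$. With $\theta^1$ the first coordinate of $\theta$, define

$$
\Gamma_0(\theta)=1+\tfrac K2\|\theta\|^2,\qquad \Gamma_r(\theta)=\Gamma_0(\theta)+\tfrac12r^p\sin(\theta^1/r),\quad 0<r\le1 .
$$

These objectives are positive and strongly convex. They satisfy (A2$_p$) and (A4) with constants independent of $r$, so the upper bound (3) holds uniformly over the family. Let $\theta_r^{\rm opt}$ be the minimizer of $\Gamma_r$, and let $\theta_n^r$ be the estimates obtained for $\Gamma_r$ from a common initial condition.

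**Proposition 2.3.** *Let $p\ge2$. Consider a design of class (D1) or (D2) whose run on $\Gamma_0$ is consistent with positive probability. Let $\Psi_N$ be maps satisfying, for some fixed $\Lambda$,*
$$
\|\Psi_N(x_0,\dots,x_N)-\Psi_N(x_0',\dots,x_N')\|\le\Lambda\max_n\|x_n-x_n'\| .
$$
*Then*
$$
\liminf_{N\to\infty}\ N^{p-1}\sup_{0\le r\le1}\mathsf E\big\|\Psi_N(\theta_0^r,\dots,\theta_N^r)-\theta_r^{\rm opt}\big\|^2>0 .
$$

The last estimate, Polyak–Ruppert averages and the extrapolation (4) are all maps of this kind.

**The price of a refreshed gain.** The last result treats the algorithm of [7] with a vanishing gain.

**Proposition 2.4.**

*(i) Assume (A1), (A2$_3$), (A3ii) and (A4), with $\rho>1/2$ and $\gamma=\rho/4$. If $\rho=1$, assume also $a_\bullet\mu^2\lambda_{\min}(\Sigma_W)>L$. Then, from every initial condition, $\theta_n\to\theta^{\rm opt}$ almost surely and $\mathsf E\|\theta_n-\theta^{\rm opt}\|^2=O(n^{-\rho})$.*

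*(ii) Let $d=1$ and let $s$ be given by (2). There are two strongly convex objectives $\Gamma_\pm$, satisfying (A2$_p$) for all $p$, with the following property. For any design with $B=1$,*
$$
\liminf_{n\to\infty}\ n\max_\pm|\theta_n^\pm-\theta_\pm^{\rm opt}|^2>0
$$
*on each sample path for which both runs are consistent and exploration is persistent, in the sense that $\liminf_n\sum_{j=n+1}^{2n}\alpha_j\xi_j^2>0$.*

## 3 An Example

The error can be computed by hand in the following case, so no simulation is used.

**Setup:** Let $d=1$ and $\Gamma(\theta)=1+\theta^2+\theta-\sin\theta$, for which $\theta^{\rm opt}=0$, $\mu=1$, $L=3$ and $H=2$. Apply (A3i) with $s(\theta)=\sqrt{1+\theta^2}$ and $a_k=c_k^2=12/(k+k_0)$. The assumptions of Prop. 2.2 hold with $p=4$.

**Results:** At $\vartheta=0$, the function $g$ in (9) below satisfies $g(0,z)=-3z+\frac32z^2+O(z^3)$. Mirroring cancels the linear term. In the notation of Appendix A.3, this leaves $F(0,\tau)=36\tau^2+O(\tau^3)$, and $A=12$. The construction in Lemma A.4 then gives the coefficient $-36/(12-\frac1{12})$, so

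$$
\vartheta_k=-\frac{432}{143}\,\frac1{k+k_0}+O(k^{-3/2}).
$$

The first bound in Prop. 2.2 (i) is therefore exact, even for this analytic objective. The combination $2\vartheta_{2J-k_0}-\vartheta_{J-k_0}$ removes the leading term and has error $O(J^{-3/2})$.

## 4 Conclusions

Holding the gain over a cycle of mirrored probes makes 1SPSA unbiased while preserving global convergence. With extrapolation the squared error is $O(n^{-(p-1)})$, which is optimal over the designs (D1) and (D2). It remains open whether the lower bound holds for unrestricted probe sequences when $d\ge2$.

## A Technical Proofs

The symbol $C$ denotes a finite positive constant that may change from line to line. It does not depend on the iteration, the current estimate or the sample path.

Assumptions (A1) and (A2$_2$) give

$$
|\Gamma|\le Cs^2,\qquad \|\nabla\Gamma\|\le Cs,\qquad s\le C(1+\|\nabla\Gamma\|),\qquad \|\nabla\Gamma\|^2\le2LV . \tag{5}
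$$

The last inequality follows by evaluating $V\geq 0$ at $\theta-\nabla\Gamma(\theta)/L$. It shows that $V$ is coercive. Under (A4) we also have $\mu\le L$ and

$$
\frac{\mu^2}{2L}\|\theta-\theta^{\rm opt}\|^2\le V(\theta)\le\frac L2\|\theta-\theta^{\rm opt}\|^2\le\frac L{2\mu^2}\|\nabla\Gamma(\theta)\|^2 . \tag{6}
$$

### A.1 One cycle

**Lemma A.1.** *Under (A1), (A2$_p$) and (A3i),*

$$
\vartheta_{k+1}=\vartheta_k-a_k\big[\kappa_k\nabla\Gamma(\vartheta_k)+R_{k+1}\big],\qquad 
\kappa_k=4+2\,\frac{a_k}{c_k^2}\,\frac{\Gamma(\vartheta_k)}{s(\vartheta_k)^2}. \tag{7}
$$

*Here $2\le\kappa_k\le C$ for all large $k$, and*
$$
\|R_{k+1}\|\le C\big(c_k^{\min(p-1,2)}+c_k\|\nabla\Gamma(\vartheta_k)\|\big).
$$
*Moreover, with $n$ ranging over cycle $k$,*

$$
\max_n\|\theta_n-\vartheta_k\|\le C\frac{a_k}{c_k}s(\vartheta_k),\qquad 
\Big\|\sum_n(\theta_n-\vartheta_k)\Big\|\le Ca_ks(\vartheta_k). \tag{8}
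$$

*Proof.* Drop the index $k$, and write $s=s(\vartheta)$ and $\nu=a/c^2$. The numbers $a,c,\nu$ are bounded by (A1). In the coordinates $y=(\theta-\vartheta)/s$, the cycle is a run of (1) from $y=0$, with gain $c$ and objective
$$
\widehat\Gamma(y)=\Gamma(\vartheta+sy)/s^2 .
$$
The gradient of $\widehat\Gamma$ is $L$-Lipschitz, and $|\widehat\Gamma(0)|+\|\nabla\widehat\Gamma(0)\|\le C$ by (5). These bounds are uniform in $\vartheta$.

The cycle consists of $2d$ pairs of probes $(v_j,-v_j)$, where $(v_1,\dots,v_{2d})=(w_1,-w_1,\dots,w_d,-w_d)$. Consider a pair $(v,-v)$ started at $y$, and put $z=cv$ and $\lambda=2+\nu\widehat\Gamma(y+z)$. The two observations are taken at $y+z$ and $y+z-\lambda z$. The pair therefore ends at
$$
y-\frac ac\,v\big[\widehat\Gamma(y+z)-\widehat\Gamma(y+z-\lambda z)\big].
$$
Hence the estimate $y_j$ after $j$ pairs satisfies the exact recursion

$$
y_j=y_{j-1}-a\,v_jv_j^\intercal g(y_{j-1},cv_j),\qquad 
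g(y,z):=\lambda\int_0^1\nabla\widehat\Gamma\big(y+(1-t\lambda)z\big)\,dt . \tag{9}
$$

On bounded sets $g$ is bounded and Lipschitz, uniformly in $\vartheta$. Induction on $j$ gives $\|y_j\|\le Ca$, and consequently
$$
y_{2d}=-a\sum_{i=1}^dw_iw_i^\intercal\big[g(0,cw_i)+g(0,-cw_i)\big]+O(a^2).
$$
Each bracket equals $2g(0,0)+O(c)$. Since $2s\,g(0,0)=\kappa\nabla\Gamma(\vartheta)$ and $a\le Cc^2$, we obtain (7) with $\|R\|\le Ccs$. By (5), this is the required bound when $p=2$, and also when $\|\nabla\Gamma(\vartheta)\|\ge1$.

In the remaining case $p\ge3$ and $\|\nabla\Gamma(\vartheta)\|<1$, so $s\le C$. The Hessian of $\widehat\Gamma$ is then Lipschitz with a uniform constant, and so is the derivative of $g(0,\cdot)$ on bounded sets. Each bracket equals $2g(0,0)+O(c^2)$, which gives $\|R\|\le Cc^2$.

The upper bound on $\kappa_k$ follows from (5). The lower bound follows from $s\ge1$ and $(a_k/c_k^2)\inf\Gamma\ge-1$, which holds for large $k$ by (A1).

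Finally, the estimate in the middle of pair $j$ is $-(a/c)\widehat\Gamma(0)v_j+O(a)$. Together with $\|y_j\|\le Ca$ and $\sum_jv_j=0$, this proves (8). ∎

### A.2 Descent

The first lemma is a form of Chung's lemma [3].

**Lemma A.2.** *Let $\lambda,\beta>0$. Suppose $x_k\ge0$ and $x_{k+1}\le(1-\lambda a_k)x_k+Ca_k(k+k_0)^{-\beta}$ for large $k$. If $\rho<1$ or $\lambda a_\bullet>\beta$, then $x_k=O(k^{-\beta})$.*

*Proof.* There is $\lambda'>0$ such that, for large $k$, we have $\lambda a_k\leq1$ and $\lambda a_k-\beta/(k+k_0)\ge\lambda'a_k$. Also,
$$
(k+k_0+1)^{-\beta}\ge(k+k_0)^{-\beta}\big(1-\beta/(k+k_0)\big).
$$
The bound $x_k\le D(k+k_0)^{-\beta}$ therefore propagates by induction for any $D\ge C/\lambda'$. ∎

**Lemma A.3.** *Assume (A1) and (A2$_2$), and let $e_k=(k+k_0)^{-\beta}$ with $\beta>0$. Let $X_k$ be adapted to a filtration $\mathcal F_k$, with each $X_k$ bounded. Suppose that, beyond a deterministic index,*
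$$
X_{k+1}=X_k-a_k\big[M_{k+1}\nabla\Gamma(X_k)+R_{k+1}+\zeta_{k+1}\big],
$$
*where*

- *$M_{k+1}$ is symmetric, $\|M_{k+1}\|\le C$, and $\mathsf E[M_{k+1}\mid\mathcal F_k]\ge mI$ for a constant $m>0$;*
- *$\|R_{k+1}\|\le C(e_k+c_k\|\nabla\Gamma(X_k)\|)$;*
- *$\mathsf E[\zeta_{k+1}\mid\mathcal F_k]=0$ and $a_k\|\zeta_{k+1}\|^2\le Ce_k^2$.*

*Then, for all large $k$,*

$$
\mathsf E[V(X_{k+1})\mid\mathcal F_k]\le V(X_k)-\tfrac m2a_k\|\nabla\Gamma(X_k)\|^2+Ca_ke_k^2 . \tag{10}
$$

*If (A4) holds, and either $\rho<1$ or $a_\bullet m\mu^2>2\beta L$, then $\mathsf E\|X_k-\theta^{\rm opt}\|^2=O(e_k^2)$.*

*Proof.* Write $x=\|\nabla\Gamma(X_k)\|$. Since $\nabla\Gamma$ is Lipschitz,
$$
\mathsf E[V(X_{k+1})\mid\mathcal F_k]\le V(X_k)-a_k(m-Cc_k-Ca_k)x^2+Ca_ke_kx+Ca_ke_k^2 .
$$
Now (10) follows from $Ce_kx\le mx^2/4+C^2e_k^2/m$ and $a_k,c_k\to0$. For the last assertion, use (6) and apply Lemma A.2 to $\mathsf EV(X_k)$, with $\lambda=m\mu^2/L$ and exponent $2\beta$. ∎

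By Lemma A.1, this result applies to $X_k=\vartheta_k$ with $m=2$, $\zeta=0$ and $\beta=\gamma\min(p-1,2)\le1$. Under the assumptions of Prop. 2.2 we conclude that

$$
\|\vartheta_k-\theta^{\rm opt}\|\le Cc_k^{\min(p-1,2)} . \tag{11}
$$

### A.3 Asymptotic expansion

Suppose $q=1/\gamma$ and $\ell=\rho/\gamma$ are integers, so that $2\le\ell\le q$. Let $\tau_k=(k+k_0)^{-\gamma}$.

**Lemma A.4.** *Under the assumptions of Prop. 2.2 (iii), there is a polynomial $P:\mathbb R\to\mathbb R^d$ of degree at most $p-2$ such that*
$$
P(0)=\theta^{\rm opt},\qquad \vartheta_k=P(\tau_k)+O(\tau_k^{p-1}).
$$

*Proof.* For $p=2$ this is (11), so assume $p\ge3$. In (9), substitute $c=c_\bullet\tau$, $a=a_\bullet\tau^\ell$ and $\nu=a_\bullet c_\bullet^{-2}\tau^{\ell-2}$. Then
$$
\vartheta_{k+1}=\vartheta_k-a_kF(\vartheta_k,\tau_k),\qquad 
F(\vartheta,\tau):=s(\vartheta)\sum_{j=1}^{2d}v_jv_j^\intercal g(y_{j-1},cv_j).
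$$
The function $F$ is formed from $\Gamma,\nabla\Gamma,s,1/s$ and polynomials by sums, products, compositions and integration over $t\in[0,1]$. Its derivatives up to order $p-2$ are therefore Lipschitz on bounded sets, including at $\tau=0$.

With $\nu_\infty=\lim a_k/c_k^2$, we have $F(\cdot,0)=(4+2\nu_\infty\Gamma/s^2)\nabla\Gamma$, and the scalar factor is at least 2. Also $H\ge\mu I$ by (A4). Hence
$$
F(\theta^{\rm opt},0)=0,\qquad A:=\partial_\vartheta F(\theta^{\rm opt},0)=A^\intercal\ge2\mu I .
$$

*An approximate solution.* We have $\tau_{k+1}=\pi(\tau_k)$, where $\pi(\tau)=\tau(1+\tau^q)^{-1/q}$. For a polynomial $P$ with $P(0)=\theta^{\rm opt}$, define the defect
$$
D_P(\tau)=\frac{P(\pi(\tau))-P(\tau)}{a_\bullet\tau^\ell}+F(P(\tau),\tau).
$$
Since $\pi(\tau)^j-\tau^j=-(j/q)\tau^{j+q}+O(\tau^{j+2q})$, the first term is analytic near zero. Adding $v\tau^j$ to $P$, with $1\le j\le p-2$, changes the defect by
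$$
\Big(A-\frac{j}{qa_\bullet}\mathbf 1\{\ell=q\}\,I\Big)v\,\tau^j+O(\tau^{j+1}).
$$
The matrix here is at least $\mu I$, because $a_\bullet\ge p/\mu$ when $\ell=q$.

Start from $P\equiv\theta^{\rm opt}$, whose defect is $O(\tau)$. Suppose $D_P=O(\tau^j)$ with $j\le p-2$. Taylor's theorem gives $D_P=u\tau^j+O(\tau^{j+1})$ for some vector $u$, and we choose $v$ to cancel $u$. After $p-2$ steps, $D_P=O(\tau^{p-1})$.

*Comparison with the estimates.* The difference $E_k=\vartheta_k-P(\tau_k)$ satisfies
$$
E_{k+1}=(I-a_kA_k)E_k-a_kD_P(\tau_k),
$$
where $A_k$ is the average of $\partial_\vartheta F(\cdot,\tau_k)$ along the segment from $P(\tau_k)$ to $\vartheta_k$. By (11), $A_k=A+O(\tau_k)$. Thus, for large $k$,
$$
\|E_{k+1}\|\le(1-\mu a_k)\|E_k\|+Ca_k\tau_k^{p-1}.
$$
When $\rho=1$ we have $\mu a_\bullet\ge p>(p-1)\gamma$. Lemma A.2 completes the proof. ∎

### A.4 Sensitivity to the objective

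Consider a design of class (D1) or (D2). Let $T_k$ be the map taking $\theta_{Bk}$ to $\theta_{B(k+1)}$ for the objective $\Gamma_0$. Let $\bar b_k^2=\sum\|b_n\|^2$, with the sum over cycle $k$.

In case (D1) put $\phi(\theta)=\theta$. In case (D2) put $h=\Gamma_0/s$ and $\phi(\theta)=\int_0^\theta dx/h(x)$. In both cases $\phi$ is bi-Lipschitz on bounded sets.

**Lemma A.5.** *There are constants $\eta,\delta_1>0$ with the following property. If $\|b_n\|,\|u_n\|\le\eta$ throughout cycle $k$, then $\delta_1\bar b_k^2\le1$, and for $\|\theta\|,\|\theta'\|\le\eta$,*
$$
\|\phi(T_k\theta)-\phi(T_k\theta')\|\le(1-\delta_1\bar b_k^2)\,\|\phi(\theta)-\phi(\theta')\| .
$$

*Proof.* Drop the index $k$. The constants $C$ below are uniform over small $\eta$.

*Case (D1).* Write $s=s(\theta)$, and let indices range over the cycle. The observations are taken at $\theta+z_n$, where
$$
z_n=su_n-s^{-1}\sum_{j<n}b_j\Gamma_0(\theta+z_j).
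$$
Induction on $n$ gives $\|z_n\|+\|\partial_\theta z_n\|\le C(\bar b+\|u_n\|)$. Since $\sum b_n=0$, we may subtract $\Gamma_0(\theta)$ from each observation:
$$
T(\theta)=\theta-\frac Ks\sum_nb_n\,z_n^\intercal(\theta+z_n/2).
$$
Put $\mathcal R=\operatorname{trace}G=\sum(\|b_n\|^2+\|b_n\|\|u_n\|)$. Then $\sum\|b_n\|(\bar b+\|u_n\|)\le C\mathcal R$. Differentiating, and using $\Gamma_0(\theta+z_j)=1+O(\eta)$, gives
$$
\partial T=I-KS+O(\eta\mathcal R),\qquad S=\sum_nb_nu_n^\intercal-s^{-2}\sum_{j<n}b_nb_j^\intercal .
$$
Each matrix $b_nu_n^\intercal=\alpha_{n+1}\xi_{n+1}\xi_{n+1}^\intercal$ is positive semidefinite. Using $\sum b_n=0$ again,
$$
\frac{S+S^\intercal}2=\sum_nb_nu_n^\intercal+\frac1{2s^2}\sum_nb_nb_n^\intercal\ \ge\ \frac{G}{2s^2}\ \ge\ \frac{\delta_0\mathcal R}{2s^2}\,I .
$$
Also $\|S\|\le C\mathcal R$ and $\mathcal R\le C\eta^2$. For small $\eta$ it follows that $\|\partial T\|\le1-\delta_1\mathcal R\le1-\delta_1\bar b^2$. Integrate along the segment from $\theta$ to $\theta'$.

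*Case (D2).* Here $T(\theta)=\theta-bf(\theta,u)$, with $f(\theta,u)=\Gamma_0(\theta+us(\theta))/s(\theta)$ and $f(\cdot,0)=h$. By Taylor's theorem, for some $\bar\theta$ between $\theta$ and $T(\theta)$,
$$
h(T(\theta))-T'(\theta)h(\theta)=\tfrac12b^2f^2h''(\bar\theta)+b\,\big[h\,\partial_\theta f-fh'\big].
$$
The choice of $K$ ensures $h''(0)>0$. The bracket vanishes when $u=0$. Its derivative in $u$ is continuous, and equals $Kh(0)>0$ at $(\theta,u)=(0,0)$. Since $bu\ge0$, the right side is at least $b^2/C$ for small $\eta$. Also $T'>0$ for small $\eta$. Dividing by $h(T(\theta))h(\theta)$ gives
$$
0<(\phi\circ T)'(\theta)\le(1-\delta_1b^2)\,\phi'(\theta),
$$
and integration proves the claim. ∎

**Lemma A.6.** *There is a deterministic constant $C_0$ with the following property. Let $\Gamma^{(N)}$ be objectives with $\sup|\Gamma^{(N)}-\Gamma_0|\le\Delta_N$ and $\sqrt N\Delta_N\to0$. Let $\theta_n^{(N)}$ and $\theta_n$ be the runs on $\Gamma^{(N)}$ and $\Gamma_0$ from the same initial condition. On each sample path for which the run on $\Gamma_0$ is consistent,*
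$$
\max_{n\le N}\|\theta_n^{(N)}-\theta_n\|\le C_0\sqrt N\,\Delta_N\qquad\text{for all large }N .
$$

*Proof.* Consistency and $\Gamma_0\ge1$ imply $b_n\to0$. Choose $k_1$ such that $\|\theta_n\|\le\eta/2$ and $\|b_n\|,\|u_n\|\le\eta$ for $n\ge Bk_1$. Set
$$
Z_k=\|\phi(\theta_{Bk}^{(N)})-\phi(\theta_{Bk})\| .
$$
Each of the first $Bk_1$ updates is locally Lipschitz in the preceding estimates and the observation. Hence $\max_{n\le Bk_1}\|\theta_n^{(N)}-\theta_n\|$ and $Z_{k_1}$ are at most $C_1\Delta_N$ for large $N$. The constant $C_1$ may depend on the sample path, but not on $N$.

Suppose $k\ge k_1$ and $\|\theta_{Bk}^{(N)}\|\le\eta$. Starting from this point, replacing $\Gamma^{(N)}$ by $\Gamma_0$ changes the outcome of the cycle by at most $C\bar b_k\Delta_N$, by induction over its $B$ steps. With $t_k=\delta_1\bar b_k^2\in[0,1]$, Lemma A.5 gives
$$
Z_{k+1}\le(1-t_k)Z_k+C\sqrt{t_k}\,\Delta_N .
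$$
Since $(1-t_k)^2+t_k\le1$, the Cauchy–Schwarz inequality yields a bound that no longer involves the gains:
$$
Z_{k+1}^2\le Z_k^2+C^2\Delta_N^2 .
$$
Because $\sqrt N\Delta_N\to0$, induction shows that for large $N$ and all $k_1\le k\le N$,
$$
Z_k^2\le(C_1^2+C^2N)\Delta_N^2,\qquad \|\theta_{Bk}^{(N)}\|\le\eta .
$$
Within cycle $k$ the two runs differ by at most $C(Z_k+\Delta_N)$. The lemma follows once $N\ge C_1^2$. ∎

### A.5 Proofs of the main results

*Proof of Prop. 2.1.* Let $x_k=\|\nabla\Gamma(\vartheta_k)\|^2$. By (10), for large $k$,
$$
V(\vartheta_{k+1})\le V(\vartheta_k)-a_kx_k+Ca_kc_k^2 .
$$
The last term is summable because $\rho+2\gamma>1$. Hence $V(\vartheta_k)$ converges and $\sum a_kx_k<\infty$. By coercivity $\{\vartheta_k\}$ is bounded, so (7) gives $|x_{k+1}-x_k|\le Ca_k$.

If $x_k\ge2t>0$, then $x_j\ge t$ for as long as $\sum_{i=k}^{j-1}a_i\le t/C$. Since $\sum a_j=\infty$, this implies $\sum_{j\ge k}a_jx_j\ge t^2/C$. That can happen for only finitely many $k$, so $x_k\to0$.

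By (8), these conclusions extend from $\{\vartheta_k\}$ to $\{\theta_n\}$. The bound $1/\delta$ then follows from (A2$_2$), which proves (i).

The sequence $\{\theta_n\}$ is bounded and its increments vanish, so its set of limit points is connected. That set consists of stationary points, which proves (ii). ∎

*Proof of Prop. 2.2.* Part (i) follows from (11) and (8).

For (ii), use $\nabla\Gamma(\theta)=H(\theta-\theta^{\rm opt})+O(\|\theta-\theta^{\rm opt}\|^2)$. By (8) and (11), the sum of $\nabla\Gamma(\theta_n)$ over cycle $k$ is
$$
O(c_k^2+a_k+a_k^2/c_k^2)=O(c_k^2).
$$
An incomplete cycle contributes $O(1)$. Hence $\|\sum_{n<N}\nabla\Gamma(\theta_n)\|\le C\sum_{k\le N}c_k^2$, which is $o(\sqrt N)$ when $\gamma>1/4$.

For (iii), the $\omega_i$ are the Lagrange weights for evaluation at zero from the nodes $(iJ)^{-\gamma}$, $1\le i\le p-1$. Thus $\sum_i\omega_iP((iJ)^{-\gamma})=P(0)$ for the polynomial of Lemma A.4. It follows that $\hat\theta_n-\theta^{\rm opt}=O(J^{-(p-1)\gamma})$.

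For the uniformity statement, note that $\|\theta^{\rm opt}\|\le1/\delta$ and $\|\nabla\Gamma(0)\|\le L/\delta$. All constants and starting indices in Lemmas A.1–A.4 are therefore controlled by the listed quantities. The finitely many earlier cycles are controlled by $s(\vartheta_{k+1})\le Cs(\vartheta_k)$, a consequence of (7). ∎

*Proof of Prop. 2.3.* We have $\|\nabla\Gamma_r(0)\|=r^{p-1}/2$, and $\nabla\Gamma_r$ has Lipschitz constant at most $K+\frac12$. Therefore
$$
\|\theta_r^{\rm opt}-\theta_0^{\rm opt}\|\ge\frac{r^{p-1}}{2K+1}.
$$
Choose $t>0$ with $\Lambda C_0t\le1/(4K+2)$, and let $r=tN^{-1/2}$. Lemma A.6 applies with $\Delta_N=r^p$, since $p\ge2$.

On the event of consistency, for large $N$, the outputs of $\Psi_N$ for $\Gamma_0$ and $\Gamma_r$ differ by at most
$$
\Lambda C_0\sqrt N\,r^p\le\frac{r^{p-1}}{4K+2}.
$$
The two errors then sum to at least $t^{p-1}N^{-(p-1)/2}/(4K+2)$. Fatou's lemma, applied to $N^{p-1}$ times the sum of their squares, completes the proof. ∎

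*Proof of Prop. 2.4 (i).* Write $\tilde\theta_n=\theta_n-\theta^{\rm opt}$ and $\beta_n=a_n/c_n$. The function $h=\Gamma/s$ is Lipschitz by (5). Taylor's theorem and (A2$_3$) give
$$
\theta_{n+1}=\theta_n-\beta_nh(\theta_n)\xi_{n+1}-a_n\big[\xi_{n+1}\xi_{n+1}^\intercal\nabla\Gamma(\theta_n)+c_nQ(\xi_{n+1})+O(c_n^2+c_n\|\tilde\theta_n\|)\big],
$$
where $Q(\xi)=\frac12s(\theta^{\rm opt})(\xi^\intercal H\xi)\xi$.

We remove the telescoping terms by the standard Poisson equation device, also used in [8]. Let $\bar Q(w)=\mathsf EQ(W_1-w)$. Since $Q$ is odd and $W_1-W_0$ is symmetric, $\mathsf E\bar Q(W_0)=0$. Hence
$$
\zeta_{n+1}=c_n\big[Q(\xi_{n+1})-\bar Q(W_n)+\bar Q(W_{n+1})\big]
$$
is a bounded martingale difference for $\mathcal F_n=\sigma(W_0,\dots,W_n)$. Define
$$
X_n=\theta_n+\beta_nh(\theta_n)W_n-a_nc_n\bar Q(W_n).
$$
Then
$$
\begin{aligned}
X_{n+1}-X_n={}&-a_n\big[\xi_{n+1}\xi_{n+1}^\intercal\nabla\Gamma(\theta_n)+\zeta_{n+1}+O(c_n^2+c_n\|\tilde\theta_n\|)\big]\\
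&+\big[\beta_{n+1}h(\theta_{n+1})-\beta_nh(\theta_n)\big]W_{n+1}+(a_nc_n-a_{n+1}c_{n+1})\bar Q(W_{n+1}).
\end{aligned}
$$

Put $e_n=(n+k_0)^{-\rho/2}$. Since $\gamma=\rho/4$, each of $c_n^2$, $\beta_n$ and $\beta_n^2/a_n$ is $O(e_n)$. We also have $|\beta_{n+1}-\beta_n|\le Ca_n\beta_n$ and
$$
\|\theta_{n+1}-\theta_n\|+\|X_n-\theta_n\|\le C\beta_ns(\theta_n).
$$
The second line in the expression for $X_{n+1}-X_n$ is thus $O(a_ne_ns(\theta_n))$. So is the error made by replacing $\nabla\Gamma(\theta_n)$ with $\nabla\Gamma(X_n)$ in the first line.

For large $n$, (5) and (A4) give
$$
s(\theta_n)\le2s(X_n)\le C(1+\|\nabla\Gamma(X_n)\|),\qquad \|\tilde\theta_n\|\le C(\|\nabla\Gamma(X_n)\|+\beta_n).
$$
Finally, $\mathsf E[\xi_{n+1}\xi_{n+1}^\intercal\mid\mathcal F_n]=\Sigma_W+W_nW_n^\intercal$. Lemma A.3 therefore applies with $m=\lambda_{\min}(\Sigma_W)$, and gives $\mathsf E\|X_n-\theta^{\rm opt}\|^2=O(n^{-\rho})$.

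By (10), $V(X_n)+C\sum_{j\ge n}a_j^2$ is eventually a nonnegative supermartingale. Its mean tends to zero, so it tends to zero almost surely. The bound on $\|\tilde\theta_n\|$ transfers both conclusions to $\theta_n$. ∎

*Proof of Prop. 2.4 (ii).* Place the minimizers at $\theta_\pm^{\rm opt}=\theta^{\rm ctr}\pm\sigma_p$, and use the coordinate $y=\theta-\theta_\pm^{\rm opt}$ in each run. For a constant $\chi>0$ chosen below, define the objectives by
$$
\Gamma_\pm(0)=1,\qquad \Gamma_\pm'(0)=0,\qquad \Gamma_\pm''(y)=1\mp\tfrac12\sin(4\chi y).
$$
Thus $\Gamma_\pm'(y)=y\mp\chi y^2+O(y^4)$. Absorb the factor $s(\theta_\pm^{\rm opt})=\sqrt2$ into $\bar c_n$. The gain functions become $s_\pm(y)=1\pm\sigma y+O(y^2)$, with $\sigma=1/(2\sigma_p)$.

Let $\phi_\pm(y)=\int_0^ys_\pm(x)/\Gamma_\pm(x)\,dx$. By consistency, $y_n^\pm$, $u_n$ and $b_n$ tend to zero. Since $\phi_\pm''(0)=\pm\sigma$, Taylor's theorem gives
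$$
\phi_\pm(y_{n+1}^\pm)-\phi_\pm(y_n^\pm)=-b_n-b_nu_nU_\pm(y_n^\pm,u_n)\pm\tfrac12(\sigma+o(1))\,b_n^2 ,
$$
where
$$
\begin{aligned}
U_\pm(y,u)&:=\frac{s_\pm(y)}{\Gamma_\pm(y)}\int_0^1\Gamma_\pm'\big(y+tus_\pm(y)\big)\,dt\\
&=\phi_\pm(y)+\frac u2\mp\Big[\chi\Big(y^2+yu+\frac{u^2}3\Big)-\sigma\Big(\frac{y^2}2+yu\Big)\Big]+O(|y|^3+|u|^3).
\end{aligned}
$$
The quadratic form multiplying $\chi$ is positive definite. Choose $\chi$ so that the bracket is at least $2(y^2+u^2)$.

Put $Z_n=\phi_+(y_n^+)-\phi_-(y_n^-)$ and $t_n=b_nu_n=\alpha_{n+1}\xi_{n+1}^2$. Both tend to zero. For all $n$ beyond some $n_1$, we have $t_n<1$ and
$$
Z_{n+1}\ge(1-t_n)Z_n+2t_nu_n^2+\tfrac\sigma2b_n^2\ge(1-t_n)Z_n+2\sqrt\sigma\,t_n^{3/2},
$$
by the inequality of arithmetic and geometric means.

Suppose first that $Z_n>0$ for some $n\ge n_1$. Then $Z$ remains positive. Minimizing the right side over $t_n\ge0$ gives $Z_{n+1}\ge Z_n-Z_n^3/(27\sigma)$. Hence $Z_{n+1}^{-2}\le Z_n^{-2}+C$ for large $n$, and $\liminf nZ_n^2>0$.

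Otherwise $Z_n\le0$ for all $n\ge n_1$. Summation and Hölder's inequality give
$$
|Z_n|\ge Z_{2n}-Z_n\ge2\sqrt\sigma\sum_{j=n}^{2n-1}t_j^{3/2}\ge2\sqrt{\frac\sigma n}\,\Big(\sum_{j=n}^{2n-1}t_j\Big)^{3/2}.
$$
Persistence again yields $\liminf nZ_n^2>0$. Since $|Z_n|\le C\max_\pm|y_n^\pm|$ for large $n$, the proof is complete. ∎
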